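\documentclass[twocolumn]{autart}
\usepackage{amsmath,amssymb,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\zon}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\se}{s^{\mathrm e}}
\newcommand{\spn}{s^{\mathrm p}}
\newcommand{\sla}{s^{\mathrm l}}

\begin{document}
\begin{frontmatter}

\title{Exact Filtering with Bounded Expected Memory for Controllable and Observable Systems under Random Zonotopic Mixture Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

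\begin{abstract}
Exact state estimation under bounded or mixture noise is usually abandoned because the representation of the estimate grows with time. This paper shows that the data repeatedly undo this growth. We consider a controllable and observable linear system of order $n$ under zonotopic mixture noise that has a positive chance of visiting every part of its bounds. We construct output windows of $7n$ samples, called resets, across which every admissible entry state is compatible with every admissible exit state. Resets are recognized by one inequality, and the gaps between them have geometric tails. As a result, the exact feasible set depends only on the samples since the last reset began, and merging identical components keeps the exact zonotopic mixture filter bounded in probability, uniformly in time. If the generator coefficients are uniformly distributed, the optimal Bayes filter also has an exact recursion with bounded expected memory. Noise laws of this kind approximate every density. We further prove exponential forgetting of the prior for coefficient densities bounded above and away from zero. For invertible dynamics and modes with a common process-noise subspace, controllability and observability are necessary for the feasible set to forget its initial condition in finite time. Resets can be rare, and the mean number of components can be unbounded.
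\end{abstract}

\end{frontmatter}

\section{Introduction}
A recursive state estimator compresses a growing data record into a summary of manageable size. For linear systems with Gaussian noise, the Kalman filter does so without loss \cite{kalman}. For other noise descriptions the exact estimate is easy to define, but its representation typically becomes longer at every step.

In the probabilistic setting, a filter of fixed finite dimension forces, under regularity conditions, an exponential-family structure \cite{sawitzki,ferrante}. Exact filters are also known for special models whose posteriors are finite mixtures of growing length \cite{chaleyat,papas}. Gaussian mixtures can approximate any noise density, but the exact Gaussian sum filter has exponentially many components \cite{alspach}. Filters for uniform noise likewise rely on approximating the posterior \cite{pavelkova}.

In the unknown-but-bounded setting, the exact estimate is the set of states consistent with the data \cite{witsenhausen}. It can be propagated as a polytope \cite{shamma,hill} or as a constrained zonotope \cite{scott}, but no bound on its complexity holds uniformly in time for arbitrary noise. The usual remedy is an outer approximation by ellipsoids \cite{schweppe} or zonotopes \cite{combastel}, or by a filter with a fixed window. The stability theory in \cite{cong} bounds the Hausdorff distance between set-membership estimates and the exact set, without making it zero.

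Gonz\'alez, Cede\~no and Puig \cite{zmf} recently joined the two settings. In their zonotopic mixture model, a zonotope is drawn at random and the noise is an element of it. Their zonotopic mixture filter (ZMF) carries one set per mode history and discards the histories that the data falsify. It inherits both kinds of growth, in the number of sets and in the complexity of each set. They control both by enlarging the sets.

This paper asks whether any loss is necessary. The answer is no, provided that the system is controllable and observable, that the noise fills its bounds, and that a memory of random length is accepted. When the noise runs close to certain extreme points, the outputs confine the state to a very small set. If this happens twice, with a little slack in between, the slack can join any state in the first set to any state in the second. The earlier data then say nothing more about the later states. The main contributions are the following:
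\begin{enumerate}[label=C\arabic*,leftmargin=*]
\item We prove that such windows exist for every controllable and observable system (Lemma~\ref{lem:reset}). If the noise fills its bounds, the exact feasible set and the exact ZMF can therefore be computed with bounded expected memory, and the number of distinct components is bounded in probability (Theorem~\ref{thm:main}, Corollary~\ref{cor:size}). The dynamics may be unstable, the modes may overlap or be far apart, and the process noise may be rank deficient.
\item We show that a nonzero unobservable or uncontrollable eigenvalue prevents finite-time forgetting (Proposition~\ref{prop:converse}). For invertible dynamics and a common process-noise subspace, this gives a necessary and sufficient condition.
\item For uniformly distributed generator coefficients, we derive an exact recursion for the optimal Bayes filter with bounded expected memory (Theorem~\ref{thm:bayes}). For every observable system, this covers an $L^1$-dense class of noise densities. We also prove exponential forgetting of the prior when the coefficient densities are bounded above and away from zero (Theorem~\ref{thm:forget}).
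\end{enumerate}

The closest precedent for the mechanism lies in finite hidden Markov chains. There, output words whose transition matrix has rank one, or nearly so, erase the past \cite{kaijser,kochman}, and synchronizing words play the same role in symbolic dynamics \cite{lind}. The existence of such words is a hypothesis in that theory. Here it is derived from controllability and observability, on a continuous state space. The use of noise that visits its bounds comes from set-membership identification \cite{bai}, and parity checks come from fault detection \cite{chow}. Theorem~\ref{thm:forget} uses Birkhoff's contraction argument \cite{birkhoff}, which was applied to filtering in \cite{atar} and to bounded observation noise in \cite{budhiraja}. Stability without a rate is known for observable models \cite{vanhandel}. We are not aware of an earlier exponential rate that allows partial observation, unstable dynamics and bounded, rank-deficient process noise together.

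Section~\ref{sec:setup} gives the model and the problems, and Section~\ref{sec:exact} recalls the exact filter. Section~\ref{sec:main} constructs the resets and proves the main result. The Bayes filter is treated in Section~\ref{sec:bayes}, examples are given in Section~\ref{sec:examples}, and Section~\ref{sec:conclusions} concludes.

\section{System description and problem formulation}
\label{sec:setup}

\subsection{Notation and preliminaries}
The Euclidean norm is $|\cdot|$, and $\oplus$ is the Minkowski sum. A zonotope is a set $\zon{c}{E}=\{c+Es:\|s\|_\infty\le1\}$. The columns of $E$ are its generators and the entries of $s$ are its coefficients. Coefficients always range over $[-1,1]$. Memory is counted in real numbers.

We use one standard fact on box splines \cite[Ch.~I]{deboor}. Let $E$ have full row rank and let $s$ be uniform on the cube. Then $c+Es$ has a density at $z$ proportional to the volume of the slice $\{s:\|s\|_\infty\le1,\ c+Es=z\}$. This density is positive in the interior of $\zon{c}{E}$ and vanishes outside $\zon{c}{E}$. It is a polynomial on each connected component of the complement of finitely many hyperplanes. We call these the \emph{break hyperplanes}, and we include among them the hyperplanes that carry the boundary of $\zon{c}{E}$.

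\subsection{System model}
Consider the system
\begin{subequations}\label{eq:sys}
\begin{align}
x_{t+1}&=Ax_t+Bu_t+w_t,\\
y_t&=Cx_t+Du_t+v_t,
\end{align}
\end{subequations}
with $x_t\in\R^n$, $y_t\in\R^{n_y}$ and $x_1\in\zon{\bar x_1}{E_1}$. The known input only translates states and outputs. We therefore set $u_t=0$, with the understanding that a stored sample includes its input.

As in \cite{zmf}, the process noise has modes $\zon{\mu_i}{Q_i}$ with probabilities $\alpha_i>0$. The output noise has modes $\zon{\rho_k}{R_k}$ with probabilities $\eta_k>0$ and $R_kR_k^\top\succ0$. We combine the two into $M$ joint modes $j=(i,k)\in\cJ$ with probabilities $\pi_j=\alpha_i\eta_k$. In mode $j$, the vector $\omega_t=(w_t,v_t)$ belongs to
\[
Z_j=\zon{\mu_i}{Q_i}\times\zon{\rho_k}{R_k}=:\zon{\zeta_j}{G_j}.
\]
Let $\Omega=\bigcup_jZ_j$, and let the polytope $K$ be the convex hull of $\Omega$. A \emph{word} is a finite sequence $g$ of modes. Its probability $\pi(g)$ is the product of the probabilities of its modes, and $Z_g=\zon{\zeta_g}{G_g}$ is the Cartesian product of their zonotopes. The case $M=1$ is the classical unknown-but-bounded model.

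\begin{assumption}\label{as:sys}
The pair $(A,C)$ is observable. There is a matrix $Q$ such that $(A,Q)$ is controllable and $\operatorname{range}Q\subseteq\operatorname{range}Q_i$ for all $i$.
\end{assumption}

\begin{assumption}\label{as:noise}
The noise satisfies $\omega_t\in\Omega$. There are $\varsigma>0$ and a probability measure $\nu$ with support $\Omega$ such that, for all $t$,
\[
\Prob\{\omega_t\in\cdot\mid x_1,\omega_{1:t-1}\}\ge\varsigma\,\nu(\cdot).
\]
\end{assumption}

Assumption~\ref{as:noise} is what we mean by noise that fills its bounds. It holds for i.i.d.\ noise with support $\Omega$. It also holds for an adaptive adversary whose choice is replaced by a draw from $\nu$ with a small probability at each step. The set-valued filters below do not use $\varsigma$ or $\nu$. The Bayes filter needs a full noise law, for which we take the following.

\begin{definition}[Uniform model]\label{def:uniform}
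The modes $j_t$ are i.i.d.\ with probabilities $\pi_j$, and $\omega_t=\zeta_{j_t}+G_{j_t}s_t$. Given the modes, the $s_t$ are independent and uniform on their cubes. The initial state is independent of the modes and coefficients.
\end{definition}

The uniform model satisfies Assumption~\ref{as:noise}. It contains all finite mixtures of uniform laws on boxes, and these are dense in $L^1$ among probability densities.

\subsection{Problem statement}
We address the following problems.
\begin{enumerate}[label=P\arabic*,leftmargin=*]
\item Compute the exact feasible set, and the weighted sets associated with the mode histories, with a memory whose distribution remains bounded as $t$ increases.
\item Do the same for the conditional distribution of the state under the uniform model.
\end{enumerate}
All results are stated for $x_t$ given $y_{1:t-1}$. The estimates given $y_{1:t}$ follow by one measurement update.

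\section{The exact zonotopic mixture filter}
\label{sec:exact}
For a history $h\in\cJ^{t-1}$, let $X_t(h)$ be the set of states $x_t$ that are consistent with $y_{1:t-1}$ and with noise in $Z_h$. Starting from $\zon{\bar x_1}{E_1}$, these sets obey, for $j=(i,k)$,
\begin{multline}\label{eq:rec}
X_{t+1}(h,j)=\zon{\mu_i}{Q_i}\\
\oplus A\{x\in X_t(h):y_t-Cx\in\zon{\rho_k}{R_k}\}.
\end{multline}
They are constrained zonotopes \cite{scott}. Following \cite{zmf}, the history $h$ receives the normalized weight
\[
\gamma_t(h)\propto\pi(h)\,\ind\{X_t(h)\ne\emptyset\}.
\]
The ZMF of \cite{zmf} replaces $X_t(h)$ by an enclosing zonotope, and so it may retain histories that are in fact inconsistent. We work with the exact sets.

\begin{definition}[Exact mixture]
The exact mixture $\cM_t$ is the list of distinct nonempty sets $X_t(h)$, each carrying the total weight of the histories that produce it. Its number of components is $|\cM_t|$. The union of the components is the exact feasible set $\cX_t$.
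\end{definition}

By \eqref{eq:rec}, histories with equal sets have equal continuations. Hence $\cM_{t+1}$ can be computed from $\cM_t$ and $y_t$, and $\cX_{t+1}$ from $\cX_t$ and $y_t$. Merging equal sets is an admissible reduction in the sense of \cite{zmf}, with zero loss. The question is whether enough sets ever become equal.

\section{Lossless reduction}
\label{sec:main}
Within a window of $\ell$ samples we number the times from $0$. The stacked outputs and the exit state are
\begin{equation}\label{eq:stack}
Y=O_\ell x_0+T_\ell\omega,\qquad x_\ell=A^\ell x_0+\Gamma_\ell\omega,
\end{equation}
where $\omega=(\omega_0,\dots,\omega_{\ell-1})$ and $O_\ell$ is the observability matrix. An \emph{explanation} of $Y$ with word $g$ is an entry state $x_0$ and a coefficient vector $s$ for which $\omega=\zeta_g+G_gs$ produces $Y$. We write $\cR_g(Y)$ for the set of pairs $(x_0,x_\ell)$ that occur in such explanations. The aim is to find outputs for which $\cR_g(Y)$ is a Cartesian product.

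\subsection{Pinning the state}
Let $\Pi_\ell$ be the orthogonal projector onto $\ker O_\ell^\top$. The \emph{signature} of a noise sequence $\omega$ is $\Pi_\ell T_\ell\omega$. It equals $\Pi_\ell Y$, whatever the entry state.

\begin{lemma}\label{lem:sig}
Let $(A,C)$ be observable and $\ell\ge2n$. Let $\omega$ vanish except at one time $r$ and have zero signature, so that $T_\ell\omega=O_\ell\xi$ for some $\xi$.
\begin{enumerate}
\item[(i)] If $r\ge n$, then $T_\ell\omega=0$.
\item[(ii)] If $r<\ell-n$, then $\Gamma_\ell\omega=A^\ell\xi$.
\item[(iii)] If $n\le r<\ell-n$, then $\omega=0$.
\end{enumerate}
\end{lemma}
\begin{pf}
If $r\ge n$, the first $n$ outputs in $T_\ell\omega$ are zero. Observability gives $\xi=0$, which proves (i). If $r<\ell-n$, the last $n$ outputs on both sides are free responses. The two states at time $\ell-n$ therefore agree, which proves (ii). In case (iii), all outputs vanish by (i). The output at time $r$ gives $v_r=0$, and the next $n$ outputs give $w_r=0$. \hfill$\square$
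\end{pf}

Now take $\ell=2n$ and a word $g\in\cJ^{2n}$. Each column of $G_g$ is a noise sequence that vanishes except at one time. Call it \emph{pinned} if its signature is nonzero. Otherwise call it \emph{early} if its time is less than $n$, and \emph{late} if not. By Lemma~\ref{lem:sig}, an early generator acts on $Y$ and $x_{2n}$ exactly as a change of the entry state does, and a late generator does not act on $Y$. Splitting the coefficients as $(\se,\spn,\sla)$, we obtain matrices $\Xi_g$ and $\Lambda_g$ for which \eqref{eq:stack} becomes
\begin{subequations}\label{eq:pin}
\begin{align}
b&=x_0+\Xi_g\se,\label{eq:pin1}\\
Y&=O_{2n}b+T_{2n}(\zeta_g+G_g^{\mathrm p}\spn),\label{eq:pin2}\\
a&=A^{2n}b+\Gamma_{2n}(\zeta_g+G_g^{\mathrm p}\spn),\label{eq:pin3}\\
x_{2n}&=a+\Lambda_g\sla.\label{eq:pin4}
\end{align}
\end{subequations}
Here $G_g^{\mathrm p}$ collects the pinned generators. The outputs need not determine $x_0$ or $x_{2n}$, even for extreme noise. They do determine the effective entry and exit states $b$ and $a$.

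Fix $\theta^\circ\in\ker O_{2n}^\top$ that is not orthogonal to any of the finitely many nonzero signatures of generators.

\begin{lemma}[Pinning]\label{lem:pin}
Let $(A,C)$ be observable. There is a constant $\kappa_1$ with the following property. Suppose that $\zeta_g+G_gs^\circ\in Z_g$ maximizes $\theta^{\circ\top}T_{2n}\omega$ over $\omega\in Z_g$. Let $a^\circ,b^\circ,Y^\circ$ be given by \eqref{eq:pin} for $s^\circ$ and any entry state. Then every solution $(a,b,Y,\spn)$ of \eqref{eq:pin2}--\eqref{eq:pin3} satisfies
\[
|a-a^\circ|+|b-b^\circ|\le\kappa_1|Y-Y^\circ|.
\]
\end{lemma}
\begin{pf}
The entries $k_i$ of $\theta^{\circ\top}T_{2n}G_g^{\mathrm p}$ are nonzero by the choice of $\theta^\circ$. Maximality forces $s_i^\circ=\operatorname{sign}k_i$ for the pinned coefficients. Since $\theta^{\circ\top}O_{2n}=0$,
\[
\theta^{\circ\top}(Y^\circ-Y)=\sum_{i\ \mathrm{pinned}}|k_i|\,|s_i^\circ-s_i|.
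\]
The pinned coefficients thus differ by at most a constant times $|Y-Y^\circ|$. The same bound follows for $b$ from \eqref{eq:pin2}, because $O_{2n}$ is injective, and then for $a$ from \eqref{eq:pin3}. There are finitely many words, so one constant serves for all of them. \hfill$\square$
\end{pf}

\subsection{Reset windows}
Set $N=7n$ and divide the times $0,\dots,N-1$ into consecutive segments $I_0,\dots,I_4$ of lengths
\[
n,\quad 2n,\quad n,\quad 2n,\quad n.
\]
Words are divided accordingly as $g=(g_0,\dots,g_4)$. The segments $I_1$ and $I_3$ will pin the state, and $I_2$ will provide the slack. The margins $I_0$ and $I_4$ serve to restrict the modes on $I_1$ and $I_3$.

Given $Y$, let $L(g_0,g_1)$ be the set of entry states consistent with the outputs and modes on $I_0\cup I_1$. Let $F(g_3,g_4)$ be the set of exit states consistent with the outputs and modes on $I_3\cup I_4$, when the state at the start of $I_3$ is unrestricted.

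\begin{lemma}[Resets]\label{lem:reset}
Let Assumption~\ref{as:sys} hold. There exist $\bar\omega\in\Omega^N$, $\varepsilon>0$, nonempty sets $\cG_1,\cG_3\subseteq\cJ^{2n}$, a word $g^*\in\cJ^n$, and a map $\chi:\cG_1\times\cJ^n\times\cG_3\to\{0,1\}$ with $\chi(\cdot,g^*,\cdot)\equiv1$, such that the following holds. If
\begin{equation}\label{eq:test}
|\Pi_N(Y-T_N\bar\omega)|<\varepsilon,
\end{equation}
then
\begin{equation}\label{eq:product}
\cR_g(Y)=L(g_0,g_1)\times F(g_3,g_4)
\end{equation}
for the words with $g_1\in\cG_1$, $g_3\in\cG_3$ and $\chi(g_1,g_2,g_3)=1$, and $\cR_g(Y)$ is empty for all other words. If no vertex of $K$ belongs to two modes, then $\cG_1$ and $\cG_3$ are singletons.
\end{lemma}
\begin{pf}
\emph{Step 1: an extreme noise sequence.} For $\theta\in\ker O_N^\top$ we have
\[
\theta^\top Y=\theta^\top T_N\omega=\sum_{r=0}^{N-1}\psi_r(\omega_r),
\]
where the linear functionals $\psi_r$ depend linearly on $\theta$. Let $\theta_0$ equal $\theta^\circ$ on $I_1$ and on $I_3$, and zero elsewhere. Since $\theta^\circ$ annihilates every free response, $\theta_0\in\ker O_N^\top$ and
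\[
\theta_0^\top T_N\omega=\theta^{\circ\top}T_{2n}\omega_{I_1}+\theta^{\circ\top}T_{2n}\omega_{I_3}.
\]
Take $n\le r<6n$ and two distinct vertices of $K$. By Lemma~\ref{lem:sig}(iii), the vectors $\theta$ for which $\psi_r$ has the same value at both vertices form a proper subspace of $\ker O_N^\top$. Choose $\theta$ near $\theta_0$ and outside these finitely many subspaces.

For every $r$, let $\omega_r^*$ be a vertex of $K$ that maximizes $\psi_r$. It belongs to $\Omega$, and it is the only maximizer on $K$ when $n\le r<6n$. As $K$ has finitely many vertices, $\omega^*$ also maximizes $\theta_0^\top T_N\omega$ on $K^N$ if $\theta$ is close enough to $\theta_0$. Hence $\omega^*_{I_1}$ and $\omega^*_{I_3}$ both maximize $\theta^{\circ\top}T_{2n}\omega$ on $K^{2n}$. Define
\[
\cG_i=\{g\in\cJ^{2n}:\omega^*_{I_i}\in Z_g\},\qquad i=1,3.
\]
These sets are nonempty, and they are singletons if no vertex belongs to two modes.

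If $n\le r<6n$ and $\omega_r^*\notin Z_j$, the maximum of $\psi_r$ on $Z_j$ is strictly less than $\psi_r(\omega_r^*)$. So there is $\delta>0$ such that, for $\omega\in Z_g$,
\begin{equation}\label{eq:modes}
\theta^\top T_N(\omega^*-\omega)<\delta\ \Longrightarrow\ g_1\in\cG_1,\ g_3\in\cG_3.
\end{equation}

\emph{Step 2: slack in the middle.} From now on, $a$ and $\sla$ refer to the decomposition \eqref{eq:pin} on $I_1$, while $b$ and $\se$ refer to the decomposition on $I_3$. Put
\[
U=\begin{bmatrix}O_n\\A^n\end{bmatrix},\quad
J=\begin{bmatrix}T_n\\\Gamma_n\end{bmatrix},\quad
S=\begin{bmatrix}0\\I\end{bmatrix},\quad
z=\begin{bmatrix}Y_{I_2}\\b\end{bmatrix}-Ua.
\]
By \eqref{eq:pin4} on $I_1$, \eqref{eq:stack} on $I_2$ and \eqref{eq:pin1} on $I_3$, the equations that link $a$ to $b$ are exactly
\begin{equation}\label{eq:z}
z=J\omega_{I_2}+U\Lambda_{g_1}\sla+S\Xi_{g_3}\se.
\end{equation}
As $\omega_{I_2}\in Z_{g_2}$, $\sla$ and $\se$ vary, the right-hand side ranges over a zonotope $H(g_1,g_2,g_3)$. The matrix $JG_{g_2}$ has full row rank for every $g_2$. Indeed, the process generators reach any state in $n$ steps by Assumption~\ref{as:sys}, and the output generators then produce any outputs. Thus every $H(g_1,g_2,g_3)$ has nonempty interior.

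For each $g_1\in\cG_1$ fix a coefficient vector that represents $\omega^*_{I_1}$, and for each $g_3\in\cG_3$ fix one that represents $\omega^*_{I_3}$. Let $\Delta(g_1,g_3)$ be the sum of the last two terms in \eqref{eq:z} for these coefficients. Choose $g^*$ with $\omega^*_{I_2}\in Z_{g^*}$.

Consider the sequences $\bar\omega$ that equal $\omega^*$ outside $I_2$, have $\bar\omega_{I_2}$ in the relative interior of $Z_{g^*}$, and satisfy $\theta^\top T_N(\omega^*-\bar\omega)<\delta/2$. The corresponding vectors $J\bar\omega_{I_2}$ form a nonempty open subset of $JZ_{g^*}$. We can therefore choose $\bar\omega$ such that, for all $g_1\in\cG_1$ and $g_3\in\cG_3$, the point
\[
\bar z(g_1,g_3)=J\bar\omega_{I_2}+\Delta(g_1,g_3)
\]
avoids the break hyperplanes of $H(g_1,g_2,g_3)$ for every $g_2$. This point is interior to $H(g_1,g^*,g_3)$, since $J\bar\omega_{I_2}$ is interior to $JZ_{g^*}$.

Let $\mathcal B(g_1,g_3)$ be a closed ball of positive radius around $\bar z(g_1,g_3)$ that misses all these hyperplanes. For each $g_2$, this ball is either contained in $H(g_1,g_2,g_3)$ or disjoint from it. Set $\chi(g_1,g_2,g_3)=1$ in the first case and $0$ in the second. Then $\chi(g_1,g^*,g_3)=1$.

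\emph{Step 3: factorization.} Suppose that \eqref{eq:test} holds. There is then a reference trajectory, driven by $\bar\omega$, whose output $\bar Y$ satisfies $|Y-\bar Y|<\varepsilon$. If $|\theta|\varepsilon<\delta/2$, then \eqref{eq:modes} shows that every explanation of $Y$ has $g_1\in\cG_1$ and $g_3\in\cG_3$. Fix a word with these two properties.

A \emph{left part} consists of an entry state, the coefficients on $I_0$, and the early and pinned coefficients on $I_1$, chosen to reproduce $Y$ on $I_0\cup I_1$. It determines $a$. A \emph{right part} consists of a vector $b$, the pinned and late coefficients on $I_3$, and the coefficients on $I_4$, chosen to reproduce $Y$ on $I_3\cup I_4$. The entry states of left parts form $L(g_0,g_1)$. The exit states of right parts form $F(g_3,g_4)$.

The remaining coefficients are precisely those in \eqref{eq:z}. A left part and a right part therefore extend to an explanation of $Y$ if and only if $z\in H(g_1,g_2,g_3)$.

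Apply Lemma~\ref{lem:pin} on $I_1$ and on $I_3$, comparing with the reference trajectory and the coefficients fixed in Step 2. The value of $z$ for that trajectory is $\bar z(g_1,g_3)$. It follows that $|z-\bar z(g_1,g_3)|\le\kappa_2\varepsilon$, where $\kappa_2$ does not depend on $\varepsilon$, on $Y$, or on the two parts. For small $\varepsilon$, consequently,
\begin{equation}\label{eq:ball}
z\in\mathcal B(g_1,g_3)
\end{equation}
for every left part and every right part. So all pairs of parts extend if $\chi(g_1,g_2,g_3)=1$, and none extends otherwise. This proves the lemma. \hfill$\square$
\end{pf}

\subsection{Exact filtering with bounded expected memory}
Divide the time axis into consecutive blocks of $N$ samples. A block is a \emph{reset} if its outputs satisfy \eqref{eq:test}. Let $\tau_t$ be the number of samples from the beginning of the last reset contained in $\{1,\dots,t-1\}$ up to time $t-1$. If there is no such reset, let $\tau_t=t-1$. Thus $\tau_t$ is known to the filter.

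\begin{theorem}[Lossless reduction]\label{thm:main}
Let Assumptions~\ref{as:sys} and~\ref{as:noise} hold. There is $p>0$, independent of the initial set, such that
\begin{equation}\label{eq:tail}
\Prob\{\tau_t\ge(k+1)N\}\le(1-p)^k
\end{equation}
for all $t\ge1$ and $k\ge0$. At every time $t$ after the first reset, the following statements hold:
\begin{enumerate}
\item[(i)] $\cX_t$ equals the feasible set computed from the last $\tau_t$ samples alone, with no prior information on the state.
\item[(ii)] $|\cM_t|\le M^{\tau_t}$, and each component is an affine image of a polytope with $O(\tau_t)$ variables and constraints. The mixture $\cM_t$ is determined by the last $\tau_t$ samples and at most $M^{2n}$ numbers. These numbers are updated at each reset from their previous values and the stored samples.
\item[(iii)] If no vertex of $K$ belongs to two modes, then $\cM_t$, including its weights, is determined by the last $\tau_t$ samples alone.
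\end{enumerate}
\end{theorem}
\begin{pf}
A block is a reset whenever its noise lies in $\mathcal O=\{\omega\in\Omega^N:|T_N(\omega-\bar\omega)|<\varepsilon\}$, whatever the entry state. This set is nonempty and relatively open in $\Omega^N$. By Assumption~\ref{as:noise}, each block is therefore a reset with conditional probability at least $p=\varsigma^N\nu^{\otimes N}(\mathcal O)>0$, given the past. If $\tau_t\ge(k+1)N$, none of the last $k$ completed blocks is a reset. This gives \eqref{eq:tail}.

\emph{Part (i).} Let the last reset start at $t_0$. By Lemma~\ref{lem:reset} and $\chi(\cdot,g^*,\cdot)\equiv1$, we have $\bigcup_g\cR_g(Y)=L\times F$, where
\[
L=\bigcup_{g_0,\ g_1\in\cG_1}L(g_0,g_1),\qquad
F=\bigcup_{g_3\in\cG_3,\ g_4}F(g_3,g_4).
\]
The true state $x_{t_0}$ lies in $\cX_{t_0}\cap L$. Hence $\cX_{t_0+N}=F$. The same set is obtained if $\cX_{t_0}$ is replaced by $\R^n$, and all later sets are computed from $F$ and the later samples.

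\emph{Part (ii).} Write a history as $(h,g,g')$, where $h$ precedes the reset, $g$ covers it, and $g'$ follows it. By \eqref{eq:product}, $X_{t_0+N}(h,g)$ is either empty or equal to $F(g_3,g_4)$. Every nonempty $X_t(h,g,g')$ is therefore the set $F_t(g_3,g_4,g')$ obtained by running \eqref{eq:rec} from $\R^n$ at the start of $I_3$. There are at most $M^{\tau_t}$ such sets. Each is described by $O(\tau_t)$ variables and linear constraints, and these variables are bounded by observability.

The total weight of the histories that end in $(g_3,g_4,g')$ is zero if $g_3\notin\cG_3$. Otherwise it is proportional to
\begin{equation}\label{eq:weights}
c(g_3)\,\pi(g_3,g_4,g')\,\ind\{F_t(g_3,g_4,g')\ne\emptyset\},
\end{equation}
where
\begin{multline*}
c(g_3)=\sum_{h,\,g_0,\,g_1\in\cG_1,\,g_2}\gamma_{t_0}(h)\,\pi(g_0,g_1,g_2)\\
\times\chi(g_1,g_2,g_3)\,\ind\{X_{t_0}(h)\cap L(g_0,g_1)\ne\emptyset\}.
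\end{multline*}
There are at most $M^{2n}$ numbers $c(g_3)$. They depend only on $\cM_{t_0}$ and the outputs of the reset. In turn, $\cM_{t_0}$ is determined by the previous numbers, or by the initial set, and by the stored samples.

\emph{Part (iii).} Here $\cG_3$ is a singleton. The factor $c(g_3)$ in \eqref{eq:weights} is positive, since the true trajectory is consistent, and it cancels in the normalization. \hfill$\square$
\end{pf}

\begin{corollary}\label{cor:size}
Under Assumptions~\ref{as:sys} and~\ref{as:noise},
\[
\sup_t\E\tau_t\le N(1+1/p),
\]
and $\tau_t=O(\log t)$ almost surely. Let $n_t$ be the total number of faces of all components of $\cM_t$. There are $\kappa,\beta>0$ such that
\[
\sup_t\Prob\{n_t>m\}\le\kappa m^{-\beta}\qquad\text{for all }m\ge1.
\]
Almost surely, $n_t$ grows at most polynomially in $t$.
\end{corollary}
\begin{pf}
The first two claims follow from \eqref{eq:tail}, by summation and by the Borel--Cantelli lemma. A polytope defined by $r$ inequalities has at most $2^r$ nonempty faces, and an affine image has no more. Part (ii) of Theorem~\ref{thm:main} thus gives $\log n_t=O(\tau_t+1)$, and the same bound holds directly before the first reset. The remaining claims follow from \eqref{eq:tail} and $\tau_t=O(\log t)$. \hfill$\square$
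\end{pf}

The bound on $n_t$ concerns $\cM_t$ itself. It applies to any exact implementation that removes redundant constraints and merges equal sets, even if that implementation never evaluates \eqref{eq:test}. For $M=1$, the support function of the exact feasible set is the value of a linear program of size $O(\tau_t+1)$. All moments of this size are bounded uniformly in time.

\begin{rem}
The identity $\bigcup_g\cR_g(Y)=L\times F$ also works backward in time. For a state that lies between two resets, the feasible set given the entire record depends only on the samples from the beginning of the first reset to the end of the second. Exact set-membership smoothing thus needs only a random finite lag.
\end{rem}

\subsection{Necessity of the system conditions}
Part (i) of Theorem~\ref{thm:main} implies \emph{finite-time forgetting}: for any two initial zonotopes that contain $x_1$, the two feasible sets almost surely coincide from some time on.

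\begin{proposition}\label{prop:converse}
Consider the uniform model with a fixed initial state. Finite-time forgetting fails if $A$ has a nonzero eigenvalue that is unobservable, or that is uncontrollable from the matrix formed by all the $Q_i$. In particular, if $A$ is invertible and the $Q_i$ have a common range, finite-time forgetting holds if and only if $(A,C)$ is observable and $(A,Q_1)$ is controllable.
\end{proposition}
\begin{pf}
In the unobservable case, there is a real vector $\xi$ with $CA^t\xi=0$ and $A^t\xi\ne0$ for all $t\ge0$. Adding the segment $\zon{0}{\xi}$ to the initial set adds $\zon{0}{A^{t-1}\xi}$ to $\cX_t$. This changes the nonempty compact set $\cX_t$ at every time.

In the uncontrollable case, there are $\lambda\ne0$ and a complex vector $\xi\ne0$ with $\xi^\top A=\lambda\xi^\top$ and $\xi^\top Q_i=0$ for all $i$. For the initial set $\{x_1\}$, the set $\xi^\top\cX_t$ is finite. Now take a cube centered at $x_1$ as the initial set. Almost surely, every $v_r$ is interior to its zonotope. All initial states close enough to $x_1$ are then consistent with $y_{1:t-1}$ and the true process noise. Hence $\xi^\top\cX_t$ is infinite, and the two feasible sets differ at every time.

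The last claim follows from these two cases and Theorem~\ref{thm:main}. \hfill$\square$
\end{pf}

\section{The exact Bayes filter}
\label{sec:bayes}
The weights $\gamma_t(h)$ record only whether a history is consistent. Once a law is specified within each mode, the optimal estimate is the conditional law $\Phi_t$ of $x_t$ given $y_{1:t-1}$. A reset need not erase the past from $\Phi_t$. Under the uniform model, however, the middle segment contributes a box-spline density, which is a single polynomial on the ball \eqref{eq:ball}. Only finitely many moments of the past can then cross the reset.

\begin{theorem}[Exact Bayes filter]\label{thm:bayes}
Consider the uniform model under Assumption~\ref{as:sys}, with any law for $x_1$. There is an integer $d$, independent of that law, such that almost surely, at every time $t$ after the first reset,
\begin{equation}\label{eq:bayes}
\Phi_t(dx)\propto\sum_{g\in\cG_3}\int_bP_g(b)\,\sigma_{g,t}(db,dx).
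\end{equation}
The terms in \eqref{eq:bayes} have the following properties:
\begin{enumerate}
\item[(i)] Each $\sigma_{g,t}$ depends only on the last $\tau_t$ samples. It is a finite positive combination of affine images of Lebesgue measure on polytopes.
\item[(ii)] Each $P_g$ is a polynomial on $\R^n$ of degree at most $d$. The polynomials stay fixed between resets. At each later reset they are updated from their previous values and the stored samples.
\end{enumerate}
Consequently, apart from the prior, the Bayes filter can be run exactly by storing $M^{2n}\binom{n+d}{n}$ coefficients and $\tau_t$ samples, where $\tau_t$ satisfies \eqref{eq:tail}.
\end{theorem}
\begin{pf}
See Appendix A. \hfill$\square$
\end{pf}

If the process modes are boxes with nonempty interior, Assumption~\ref{as:sys} reduces to observability. Every observable system therefore has an $L^1$-dense class of noise densities for which the optimal filter has an exact recursion with bounded expected memory. This does not conflict with \cite{sawitzki,ferrante}, because the dimension of the statistic is random.

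Resets also control the influence of the prior, for a wider class of noise laws.

\begin{theorem}[Exponential forgetting]\label{thm:forget}
Let Assumption~\ref{as:sys} hold. In Definition~\ref{def:uniform}, replace the uniform law in each mode by a law whose density is bounded above and away from zero on the cube. Let the true prior $\Phi_1$ be absolutely continuous with respect to a prior $\Phi_1'$, and let $\Phi_t'$ be the filter started from $\Phi_1'$. There are $\kappa,\beta>0$, independent of both priors, such that
\[
\E\|\Phi_t-\Phi_t'\|_{\mathrm{TV}}\le\kappa e^{-\beta t}\qquad\text{for all }t\ge1.
\]
\end{theorem}
\begin{pf}
See Appendix B. \hfill$\square$
\end{pf}

\section{Examples}
\label{sec:examples}
Assumption~\ref{as:sys} holds for the fourth-order example of \cite{zmf}, whose two blocks are observable and whose process generator matrices have full row rank. The probability $p$ supplied by our proof can be extremely small, and we do not estimate it for that system. The two scalar examples below can be worked out explicitly. The first shows that exact forgetting can be frequent, and the second shows the limits of the results.

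\subsection{Example 1: An accurate sensor}
Let $x_{t+1}=\lambda x_t+w_t$ and $y_t=x_t+v_t$, with $w_t$ uniform on $[-q,q]$ and $v_t$ uniform on $[-r,r]$. Assume $q>2(1+|\lambda|)r$. Given $y_{1:t}$, the state $x_t$ lies within $r$ of $y_t$. Whatever the earlier data, the predicted density is therefore constant on $\{x:|x-\lambda y_t|\le q-|\lambda|r\}$. If
\[
|y_{t+1}-\lambda y_t|\le q-(1+|\lambda|)r,
\]
the law of $x_{t+1}$ given $y_{1:t+1}$ is exactly uniform on $[y_{t+1}-r,y_{t+1}+r]$. This happens whenever $|w_t|\le q-2(1+|\lambda|)r$, which has probability $1-2(1+|\lambda|)r/q$. Here the sensor confines the state without any extreme noise. Lemma~\ref{lem:reset} supplies such confinement when the sensor is inaccurate or sees only part of the state.

\subsection{Example 2: An inaccurate sensor}
Let $x_{t+1}=x_t/3+w_t$ and $y_t=x_t+v_t$, with $x_1\in[-3,3]$. The process noise has two equally likely modes $\zon{\pm1}{1/2}$, and the output noise has one mode $\zon{0}{R}$ with $R>6$. All feasible states lie in $[-3,3]$, so a measurement with $|v_t|\le R-6$ excludes none of them. After $k$ consecutive measurements of this kind, any surviving set has produced $2^k$ translates of one interval. Their offsets $\sum_{i<k}\pm3^{-i}$ are distinct. Three conclusions follow from this example.

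First, under the uniform model,
\[
\Prob\{|\cM_t|\ge2^k\}\ge(1-6/R)^k\qquad\text{for }t>k.
\]
The power-law form of the tail in Corollary~\ref{cor:size} is thus unavoidable. For $R>12$ the mean of $|\cM_t|$ is unbounded, although the mean of $\tau_t$ is bounded.

Second, if the true noise always satisfies $|v_t|\le R-6$, then $|\cM_t|=2^{t-1}$. Assumption~\ref{as:noise} therefore cannot simply be dropped. Conservative bounds can destroy the reduction.

Third, replace the two process modes by Gaussian laws with means $\pm1$ and equal variances, and let $v_t$ and $x_1$ be nondegenerate Gaussian variables. All branches of the Gaussian sum filter then share a gain $k_t\in(0,1)$. Their predicted means obey
\[
m_{t+1}=\tfrac13(1-k_t)m_t+\tfrac13k_ty_t\pm1.
\]
Since $(1-k_t)/3<1/2$, the $2^{t-1}$ means are distinct, and all weights are positive. Finite Gaussian mixtures are identifiable \cite{teicher}. For every data record, the exact predictor therefore needs $2^{t-1}$ Gaussian components, whereas $|\cM_t|$ is bounded in probability under the uniform model.

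\section{Conclusions}
\label{sec:conclusions}
This paper has shown that, for a controllable and observable system whose noise fills its zonotopic bounds, the data repeatedly separate the past from the future. The exact feasible set and the exact zonotopic mixture filter can then be maintained with bounded expected memory. Under uniformly distributed coefficients, the same is true of the optimal Bayes filter. Exponential forgetting of the prior holds for coefficient densities bounded above and away from zero.

These results bound memory in distribution. They give no deterministic bound, and they do not bound the expected cost of enumerating the components or evaluating \eqref{eq:bayes}. Nor do they apply to the outer approximations propagated in \cite{zmf}. It remains open how the best reset probability depends on the state dimension, and which systems retain bounded complexity when the noise bounds are conservative.

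\section*{Appendix A: Proof of Theorem \ref{thm:bayes}}
\begin{pf}
Consider a block that starts at $t_0$ and a time $t\ge t_0+N$. Extend the segment $I_4$ up to time $t-1$, and extend the right parts in the proof of Lemma~\ref{lem:reset} accordingly. Write the outputs as $Y=(Y_{\mathrm L},Y_{I_2},Y_{\mathrm R})$, where $Y_{\mathrm L}$ covers $I_0\cup I_1$ and $Y_{\mathrm R}$ covers $I_3\cup I_4$. Given the word, the coefficients of the left part, those in \eqref{eq:z}, and those of the right part are independent. We describe the contribution of each group.

\emph{Left part.} Fix the entry state $x_{t_0}=x'$. For each word $(g_0,g_1)$, the affine map from the left coefficients to $Y_{\mathrm L}$ is onto. Indeed, the output generators have full row rank, and late generators do not affect $Y_{\mathrm L}$. On the event that the word on $I_1$ is $g_1$, the joint law of $(Y_{\mathrm L},a)$ can thus be written as
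\[
dY_{\mathrm L}\ m_{g_1}(da;x',Y_{\mathrm L}).
\]
We take $m_{g_1}$ to be the sum over $g_0$ of the images of Lebesgue measure on the slices of the cube, with the constants given by the word probabilities and Jacobians. It is carried by values of $a$ that come from left parts.

\emph{Right part.} Give $b$ Lebesgue measure, give the right coefficients their uniform laws, and give the words their probabilities. The affine map from $b$ and the right coefficients to $Y_{\mathrm R}$ is onto, because early generators act only through $b$. Summing over $g_4$, the image measure of $(Y_{\mathrm R},b,x_t)$ for the word $g_3$ is
\[
dY_{\mathrm R}\ \sigma_{g_3,t}(db,dx).
\]
Again we take $\sigma_{g_3,t}$ to be a positive combination of images of Lebesgue measure on slices. These slices are bounded by observability. The measure depends only on $Y_{\mathrm R}$ and is carried by right parts. This proves (i).

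\emph{Middle part.} Given $g_1$ and $g_3$, the vector $z$ in \eqref{eq:z} has a density $f_{g_1,g_3}$. It is the mixture, with weights $\pi(g_2)$, of the box splines of the zonotopes $H(g_1,g_2,g_3)$. Given $a$, the pair $(Y_{I_2},b)$ equals $z+Ua$.

It follows that the joint law of $(Y,x_t)$ given $x_{t_0}=x'$ is $dY\,\cK_Y(x',dx)$, where
\begin{multline}\label{eq:kernel}
\cK_Y(x',dx)=\sum_{g_1,g_3}\int_a\int_b m_{g_1}(da;x',Y_{\mathrm L})\\
\times f_{g_1,g_3}\big((Y_{I_2},b)-Ua\big)\,\sigma_{g_3,t}(db,dx).
\end{multline}
By Bayes' rule, almost surely,
\[
\Phi_t(dx)\propto\int\Phi_{t_0}(dx')\,\cK_Y(x',dx).
\]

Suppose now that the block is a reset. Wherever the integrand in \eqref{eq:kernel} is positive, the left and right parts extend to an explanation. Only words $g_1\in\cG_1$ and $g_3\in\cG_3$ can therefore contribute. For these words, \eqref{eq:ball} places the argument of $f_{g_1,g_3}$ in $\mathcal B(g_1,g_3)$. This ball misses all break hyperplanes, so $f_{g_1,g_3}$ agrees on it with one polynomial $\hat f_{g_1,g_3}$. Let $d$ bound the degrees of these finitely many polynomials. Then \eqref{eq:bayes} holds with
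\begin{multline*}
P_g(b)=\sum_{g_1\in\cG_1}\iint\Phi_{t_0}(dx')\,m_{g_1}(da;x',Y_{\mathrm L})\\
\times\hat f_{g_1,g}\big((Y_{I_2},b)-Ua\big).
\end{multline*}
The values of $a$ in this integral are bounded, by Lemma~\ref{lem:pin}. Hence $P_g$ is a polynomial of degree at most $d$, and it does not depend on $t$. It is computed from the outputs of the reset and from $\Phi_{t_0}$. If there was an earlier reset, $\Phi_{t_0}$ is itself given by \eqref{eq:bayes}. This proves (ii). There are countably many pairs $(t_0,t)$, so the identities hold simultaneously almost surely. \hfill$\square$
\end{pf}

\section*{Appendix B: Proof of Theorem \ref{thm:forget}}
\begin{pf}
First take the uniform model and $t=t_0+N$ in \eqref{eq:kernel}. The closed ball $\mathcal B(g_1,g_3)$ lies in the interior of $H(g_1,g^*,g_3)$. So $f_{g_1,g_3}$ is bounded above and away from zero on it. At every reset, therefore,
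\begin{equation}\label{eq:mix}
c_1\,\varphi(x')\,\sigma(\cdot)\le\cK_Y(x',\cdot)\le c_2\,\varphi(x')\,\sigma(\cdot),
\end{equation}
where $0<c_1<c_2$ do not depend on $Y$, and
\begin{align*}
\varphi(x')&=\sum_{g_1\in\cG_1}m_{g_1}(\R^n;x',Y_{\mathrm L}),\\
\sigma(\cdot)&=\sum_{g_3\in\cG_3}\sigma_{g_3,t}(\R^n\times\cdot).
\end{align*}
For the densities allowed in the theorem, the joint law of $(Y,x_t)$ given $x'$ lies between two positive constant multiples of its uniform counterpart. The kernel can then be chosen to satisfy \eqref{eq:mix}, with other constants. Put $\varrho=c_1/c_2\in(0,1)$.

Let $\phi$ and $\phi'$ be the two unnormalized filters. By absolute continuity, both have positive mass almost surely. After the first reset, \eqref{eq:mix} gives
\begin{equation}\label{eq:order}
r_-\phi'\le\phi\le r_+\phi'
\end{equation}
for some $r_\pm>0$ with $r_+/r_-\le\varrho^{-2}$. Every later update preserves \eqref{eq:order}.

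At a later reset, define
\[
e_-=\frac{\int\varphi\,d(\phi-r_-\phi')}{\int\varphi\,d\phi'},\qquad
e_+=\frac{\int\varphi\,d(r_+\phi'-\phi)}{\int\varphi\,d\phi'}.
\]
These numbers are nonnegative, and their sum is $r_+-r_-$. Apply the lower bound in \eqref{eq:mix} to the nonnegative measures $\phi-r_-\phi'$ and $r_+\phi'-\phi$, and the upper bound to $\phi'$. The updated filters then satisfy \eqref{eq:order} with $r_-+\varrho e_-$ and $r_+-\varrho e_+$ in place of $r_-$ and $r_+$. So $r_+-r_-$ is multiplied by $1-\varrho$, while $r_-$ does not decrease.

After $k\ge1$ resets, normalization gives
\[
\|\Phi_t-\Phi_t'\|_{\mathrm{TV}}\le r_+/r_--1\le\varrho^{-2}(1-\varrho)^{k-1},
\]
where the total variation distance is the supremum over events. The outer bound also holds for $k=0$. Assumption~\ref{as:noise} is satisfied, so each block is a reset with conditional probability at least $p$. Hence
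\[
\E\|\Phi_t-\Phi_t'\|_{\mathrm{TV}}\le\frac{(1-p\varrho)^{\lfloor(t-1)/N\rfloor}}{\varrho^2(1-\varrho)},
\]
which completes the proof. \hfill$\square$
\end{pf}

\begin{thebibliography}{99}
\bibitem{alspach} D.~L. Alspach and H.~W. Sorenson. Nonlinear Bayesian estimation using Gaussian sum approximations. \emph{IEEE Trans. Autom. Control}, 17, 1972.
\bibitem{atar} R.~Atar and O.~Zeitouni. Exponential stability for nonlinear filtering. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 33, 1997.
\bibitem{bai} E.-W. Bai, H.~Cho, and R.~Tempo. Convergence properties of the membership set. \emph{Automatica}, 34, 1998.
\bibitem{birkhoff} G.~Birkhoff. Extensions of Jentzsch's theorem. \emph{Trans. Amer. Math. Soc.}, 85, 1957.
\bibitem{budhiraja} A.~Budhiraja and D.~Ocone. Exponential stability of discrete-time filters for bounded observation noise. \emph{Systems Control Lett.}, 30, 1997.
\bibitem{chaleyat} M.~Chaleyat-Maurel and V.~Genon-Catalot. Computable infinite-dimensional filters with applications to discretized diffusion processes. \emph{Stochastic Process. Appl.}, 116, 2006.
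\bibitem{chow} E.~Y. Chow and A.~S. Willsky. Analytical redundancy and the design of robust failure detection systems. \emph{IEEE Trans. Autom. Control}, 29, 1984.
\bibitem{combastel} C.~Combastel. Zonotopes and Kalman observers: Gain optimality under distinct uncertainty paradigms and robust convergence. \emph{Automatica}, 55, 2015.
\bibitem{cong} Y.~Cong, X.~Wang, and X.~Zhou. Stability of linear set-membership filters with respect to initial conditions: An observation-information perspective. arXiv:2203.13966, 2022.
\bibitem{deboor} C.~de Boor, K.~H\"ollig, and S.~Riemenschneider. \emph{Box Splines}. Springer, 1993.
\bibitem{ferrante} M.~Ferrante and W.~J. Runggaldier. On necessary conditions for the existence of finite-dimensional filters in discrete time. \emph{Systems Control Lett.}, 14, 1990.
\bibitem{zmf} R.~A. Gonz\'alez, A.~L. Cede\~no, and V.~Puig. The zonotopic mixture filter. arXiv:2608.17897, 2026.
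\bibitem{hill} R.~Hill, Y.~Luo, and U.~Schwerdtfeger. Exact recursive updating of state uncertainty sets for linear SISO systems. \emph{Automatica}, 95, 2018.
\bibitem{kaijser} T.~Kaijser. A limit theorem for partially observed Markov chains. \emph{Ann. Probab.}, 3, 1975.
\bibitem{kalman} R.~E. Kalman. A new approach to linear filtering and prediction problems. \emph{J. Basic Eng.}, 82, 1960.
\bibitem{kochman} F.~Kochman and J.~Reeds. A simple proof of Kaijser's unique ergodicity result for hidden Markov $\alpha$-chains. \emph{Ann. Appl. Probab.}, 16, 2006.
\bibitem{lind} D.~Lind and B.~Marcus. \emph{An Introduction to Symbolic Dynamics and Coding}. Cambridge University Press, 1995.
\bibitem{papas} O.~Papaspiliopoulos and M.~Ruggiero. Optimal filtering and the dual process. \emph{Bernoulli}, 20, 2014.
\bibitem{pavelkova} L.~Pavelkov\'a and L.~Jirsa. Approximate recursive Bayesian estimation of state space model with uniform noise. In \emph{Proc. ICINCO}, 2018.
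\bibitem{sawitzki} G.~Sawitzki. Finite dimensional filter systems in discrete time. \emph{Stochastics}, 5, 1981.
\bibitem{schweppe} F.~C. Schweppe. Recursive state estimation: Unknown but bounded errors and system inputs. \emph{IEEE Trans. Autom. Control}, 13, 1968.
\bibitem{scott} J.~K. Scott, D.~M. Raimondo, G.~R. Marseglia, and R.~D. Braatz. Constrained zonotopes: A new tool for set-based estimation and fault detection. \emph{Automatica}, 69, 2016.
\bibitem{shamma} J.~S. Shamma and K.-Y. Tu. Set-valued observers and optimal disturbance rejection. \emph{IEEE Trans. Autom. Control}, 44, 1999.
\bibitem{teicher} H.~Teicher. Identifiability of finite mixtures. \emph{Ann. Math. Statist.}, 34, 1963.
\bibitem{vanhandel} R.~van Handel. Uniform observability of hidden Markov models and filter stability for unstable signals. \emph{Ann. Appl. Probab.}, 19, 2009.
\bibitem{witsenhausen} H.~S. Witsenhausen. Sets of possible states of linear systems given perturbed observations. \emph{IEEE Trans. Autom. Control}, 13, 1968.
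\end{thebibliography}

\end{document}
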